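\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\newcommand{\sq}[1]{\lfloor #1\rceil^{1/2}}
\newcommand{\CM}{\mathcal C_{\mathrm{MI}}}
\newcommand{\EM}{E_{\mathrm{MI}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Limits of the Gain Insensitivity of Discrete-Time Super-Twisting Controllers under Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact measurements, the modified implicit super-twisting controller has the steady-state error $h^2L$, independently of its gains $\alpha$ and $\beta$. Here $h$ is the sampling time and $L$ is the Lipschitz constant of the perturbation. In this paper it is determined how much of this insensitivity survives measurement noise bounded by $N$. For all $\alpha\ge4\sqrt L$ and $\beta>L$, the worst-case steady-state error is computed to within $9N$. To the same precision, its supremum over $\beta$ is $h^2L+\big(N^2/(\pi\alpha h)\big)^{2/3}$, which diverges as $h\to0$ if $N>0$. In the same gain range, the error is exactly $h^2L+3N$ once $\beta\ge L+2N/h^2$, and this threshold is sharp if $L,N>0$. Finally, a lower bound of the same order is proven for every discretization that obeys two gain-uniform bounds away from the origin, whatever it does near the origin. This class contains the explicit, the semi-implicit and the matching discretization.
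\end{abstract}

\section{Introduction}
The Super-Twisting Controller (STC)~\cite{Levant1993} rejects Lipschitz-continuous perturbations by means of a square-root term with gain $\alpha$ and an integrated relay with gain $\beta$. Its accuracy on digital hardware depends on the discretization, and several schemes are available~\cite{Brogliato2020,Koch2019,Xiong2022,Hanan2022}. The modified implicit discretization of Andritsch \textit{et al.}~\cite{Andritsch2024} attains the steady-state error $h^2L$, which is the best possible worst-case value~\cite{Seeber2025}.

A central point of~\cite{Andritsch2024} is that this error does not depend on the gains. Either gain may therefore be raised without loss of accuracy. Measurement noise is excluded there. For fixed gains, homogeneity suggests that noise of amplitude $N$ adds an error of order $N$, but it gives no information on how the constant depends on the gains. This leaves two questions. Does the insensitivity extend to noisy measurements? If not, can a better discretization restore it?

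Both questions are addressed in this paper for the worst case over all initial states, perturbations and noise sequences. For $\alpha\ge4\sqrt L$ and $\beta>L$, the modified implicit controller is shown to have the following properties:
\begin{itemize}
\item its steady-state error lies between $h^2L+X-2N$ and $h^2L+X+9N$, where $X\ge0$ is the unique solution of
\begin{equation}\label{balance}
\frac{\pi\alpha}{\sqrt{8\beta}}\,X+h\sqrt{\frac{\beta X}{2}}=N,
\end{equation}
\item as a function of $\beta$, the term $X$ peaks at $\big(N^2/(\pi\alpha h)\big)^{2/3}$, so that the best bound which is independent of $\beta$ grows like $N^{4/3}$, and
\item the error equals $h^2L+3N$ for all $\beta\ge L+2N/h^2$.
\end{itemize}
Furthermore, within the class of discretizations defined by~\eqref{admissible} below, the error can be improved by at most a constant factor. In particular, no member of this class removes the peak.

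Section~\ref{sec:related} introduces the setting and reviews earlier results. The bounds are stated in Section~\ref{sec:main}, and their consequences for tuning are discussed in Section~\ref{sec:eval}. The longer proofs are collected in the appendices.

\subsection*{Mathematical Notations}
For $x\in\mathbb R$ write $x_+=\max(x,0)$ and $\sat(x)=\max(-1,\min(1,x))$. The signum function is set-valued at zero, $\sign(0)=[-1,1]$, and $\sq{x}=\sign(x)\sqrt{|x|}$. The integer part of $x$ is $\lfloor x\rfloor$.

\section{Related Work}\label{sec:related}
The plant is $\dot x=u+\varphi$, $\dot\varphi=\Delta$, with a measurable disturbance $|\Delta(t)|\le L$. The input is held at $u_k$ on $[kh,(k+1)h)$. Let $x_k=x(kh)$, and let $\varphi_k$ be the mean of $\varphi$ over this interval. As in~\cite{Andritsch2024}, the samples obey exactly
\begin{equation}\label{plant}
x_{k+1}=x_k+h(u_k+\varphi_k),\qquad \varphi_{k+1}=\varphi_k+h\Delta_k,\qquad|\Delta_k|\le L.
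\end{equation}
If $\Delta(t)$ has the constant value $d_k$ on the $k$th interval, then $\Delta_k=(d_k+d_{k+1})/2$. The controller receives $y_k=x_k+n_k$ with $|n_k|\le N$ and has the form
\begin{equation}\label{controller}
u_k=-\alpha\Psi_{1,k}+\nu_{k+1},\qquad\nu_{k+1}=\nu_k-h\beta\Psi_{2,k}.
\end{equation}
This is the form used in~\cite{Andritsch2024}, except that $\Psi_{1,k}$ and $\Psi_{2,k}$ may be arbitrary functions of $\nu_0,y_0,\dots,y_k$. Throughout, $\alpha,\beta,h>0$ and $L,N\ge0$. The worst-case steady-state error is
\[
E=\sup\ \limsup_{k\to\infty}|x_k|,
\]
where the supremum is taken over all initial states $(x(0),\varphi(0),\nu_0)$, all disturbances $\Delta(t)$ and all noise sequences within the above bounds.

\subsection{Modified Implicit Discretization}
The controller of~\cite{Andritsch2024} is denoted by $\CM$ and its error by $\EM$. It uses
\begin{equation}\label{MI}
\Psi_{2,k}=\sat\Big(\frac{y_k}{h^2\beta}\Big),\qquad
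\Psi_{1,k}=\frac{h\beta}{\alpha}\Psi_{2,k}+\sign(y_k)\bigg(\sqrt{\frac{h^2\alpha^2}{4}+(|y_k|-h^2\beta)_+}-\frac{h\alpha}{2}\bigg).
\end{equation}
For $N=0$, the error bound $h^2L$ is obtained in~\cite{Andritsch2024} under a condition on $\beta$ that depends on the initial state. Seeber and Andritsch~\cite{Seeber2025} prove it globally for $\beta>L$ and $\alpha>\sqrt{\beta+L}$. They use a change of variables that turns the closed loop into a backward Euler scheme. The same variables are used here.

\subsection{Other Discretizations}
The schemes compared in~\cite{Andritsch2024} differ mainly near the origin. To treat them together, define for $y_k\neq0$
\[
\theta_k=\frac{h\alpha}{\sqrt{|y_k|}}+\frac{h^2\beta}{|y_k|}.
\]
For $C\ge1$, a controller~\eqref{controller} is called \emph{$C$-admissible} if
\begin{equation}\label{admissible}
\alpha|\Psi_{1,k}|\le C\big(\alpha\sqrt{|y_k|}+h\beta\big)\quad\text{and}\quad|\Psi_{2,k}-\sign(y_k)|\le C\theta_k\qquad\text{whenever }\theta_k\le\frac1{2C}.
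\end{equation}
Nothing is required at the remaining steps.

The controller $\CM$, the explicit Euler discretization and the semi-implicit controller~\cite{Xiong2022} are $1$-admissible for all parameters. Indeed, for $\theta_k\le1/2$ each of them has $\Psi_{2,k}=\sign(y_k)$ and $\alpha|\Psi_{1,k}|\le\alpha\sqrt{|y_k|}+h\beta$. The matching controller~\cite{Koch2019}, in the form given in~\cite{Andritsch2024}, simplifies to
\[
h\alpha\Psi_{1,k}=(1-e^{\mu_1+\mu_2})\,y_k,\qquad\Psi_{2,k}=\frac{(e^{\mu_1}-1)(e^{\mu_2}-1)}{\mu_1\mu_2}\sign(y_k),
\]
where $\mu_1+\mu_2=-h\alpha/\sqrt{|y_k|}$ and $\mu_1\mu_2=h^2\beta/|y_k|$. The fraction is entire and symmetric in $\mu_1,\mu_2$. It is thus an entire function of their sum and product, and it equals $1$ at the origin. Hence this controller is admissible with an absolute constant $C$.

The low-chattering controller derived in~\cite{Andritsch2024} from~\cite{Hanan2022} is explicit Euler outside a layer $|y_k|\le\gamma h^2$. It is admissible with $C=\max(1,\gamma/(2\beta))$, a constant that is uniform in the gains only if $\gamma/\beta$ is bounded. The original implicit controller~\cite{Brogliato2020} is not covered. It does not reject unbounded perturbations even without noise~\cite{Andritsch2024,Seeber2025}.

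\subsection{Accuracy under Noise}
Accuracy of order $\max(h^2,N)$ with gain-dependent constants is classical for homogeneous second-order sliding modes~\cite{Levant2005,Livne2014}. Explicit noise bounds are known for the derivative estimate of the super-twisting differentiator, both in continuous time~\cite{Seeber2023} and after implicit discretization~\cite[Theorem~3.8]{Seeber2024}. The latter result also gives a noise level below which the discrete sliding mode persists. In the present notation it requires $\alpha^2>8\beta$. Noise is also examined in the extension of~\cite{Seeber2025} to relative degree two~\cite{Zapf2026}, whose two gain designs are fixed up to scaling.

The gain conditions of~\cite{Seeber2025} and~\cite{Seeber2024} imply $X\le N$. They therefore exclude the range $\beta\gg\alpha^2$ in which the error becomes sensitive to the gains. Two classical ideas enter the proofs below: estimating a trajectory over half a turn, as with Levant's majorant curves~\cite{Levant1993,Levant1998}, and exciting a relay loop by hysteresis~\cite{Tsypkin1984}.

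\section{Accuracy of the Discrete-Time STC under Noise}\label{sec:main}
The upper bounds are derived for the gains
\begin{equation}\label{gains}
\alpha\ge4\sqrt L,\qquad\beta>L.
\end{equation}
These conditions do not couple $\alpha$ and $\beta$, so each gain can be raised on its own. For $L=0$ they allow all positive gains.

Dividing $x_k,y_k,n_k,N,X,E$ by $h^2$ and $u_k,\nu_k,\varphi_k,\Psi_{1,k}$ by $h$ reduces every statement to the case $h=1$ and leaves $\alpha,\beta,L,C$ unchanged. Therefore, $h=1$ is assumed in the next subsection and in the proofs of the proposition and the theorems.

\subsection{Closed-Loop System}
Let $(z_{k+1},s_{k+1})$ be the unique solution of
\[
y_k=z_{k+1}+\alpha\sq{z_{k+1}}+\beta s_{k+1},\qquad s_{k+1}\in\sign(z_{k+1}).
\]
Then~\eqref{MI} reads $\Psi_{2,k}=s_{k+1}$ and $\alpha\Psi_{1,k}=y_k-z_{k+1}$. Following~\cite{Seeber2025}, put $p_k=x_k-\nu_k-\varphi_{k-1}$, $w_k=\nu_k+\varphi_{k-2}$ and $\delta_k=\Delta_{k-3}$. From~\eqref{plant} and~\eqref{controller} follows $p_{k+1}=x_k-\alpha\Psi_{1,k}=z_{k+1}-n_k$. For $k\ge3$ this yields
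\begin{equation}\label{loop}
\begin{aligned}
p_k&=p_{k-1}+w_k-\alpha\sq{z_k},&\qquad&|z_k-p_k|\le N,\\
w_k&=w_{k-1}-\beta s_k+\delta_k,&&s_k\in\sign(z_k),
\end{aligned}
\end{equation}
with the output
\begin{equation}\label{output}
x_k=p_k+w_k+\delta_{k+1}.
\end{equation}
Conversely, let a disturbance $\Delta(t)$, $t\in\mathbb R$, and a corresponding solution of~\eqref{loop} for $k\in\mathbb Z$ be given. Substitution shows that~\eqref{output}, $\nu_k=w_k-\varphi_{k-2}$ and $n_k=z_{k+1}-p_{k+1}$ define a closed-loop trajectory. Examples can thus be constructed directly in~\eqref{loop}. For instance, $\Delta\equiv L$, $p_k=w_k=z_k=0$ and $s_k=L/\beta$ show that
\begin{equation}\label{trivial}
\EM\ge h^2L\qquad\text{for }\beta>L.
\end{equation}

Define the abbreviations
\[
a=\beta-L,\qquad b=\beta+L,\qquad c=\alpha\sqrt{2N},\qquad\kappa=\sqrt{2a}+\frac{\pi\alpha}{4},\qquad P(v)=\sum_{j=0}^\infty(v-jb)_+.
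\]
Condition~\eqref{gains} gives $\kappa^2>2a+\alpha^2/4\ge2b$. The function $P$ vanishes for $v\le0$. For $v\ge0$ it interpolates the convex function $v(v+b)/(2b)$ linearly between the multiples of $b$. Hence, for $v>0$,
\begin{equation}\label{P}
P(v)-P(v-b)=v,\qquad P(v)\ge\frac{v^2}{2b}+\frac v2,\qquad P'(v)\ge\max\Big(1,\frac vb\Big)\ \text{a.e.}
\end{equation}

\begin{lemma}\label{lem}
Assume~\eqref{gains}. For every solution of~\eqref{loop} with $|\delta_k|\le L$, the values $R=\limsup_k(|p_k|-N)_+$ and $W=\limsup_k|w_k|$ are finite and have the following properties.
\begin{itemize}
\item[(a)] $W\le R+2N$.
\item[(b)] If $R>0$, then $W\ge\kappa\sqrt R+a/2$ and $W\ge a+\alpha\sqrt R+\min(R,a)$.
\item[(c)] Let $Q=P(W)-2N$. If $Q>P(c)$, then $W\le4N$ and
\[
R\ge Q+\alpha\Big(\frac{\pi Q}{\sqrt{8b}}-\frac32\sqrt Q\Big)_+.
\]
\end{itemize}
\end{lemma}
Lemma~\ref{lem} is proven in Appendix~\ref{app:lem}. Together with~\eqref{output}, part~(a) gives
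\begin{equation}\label{xbound}
\limsup_{k\to\infty}|x_k|\le L+N+R+W\le L+3N+2R.
\end{equation}

\subsection{Exact Insensitivity for Large Integral Gain}
\begin{proposition}\label{prop}
Assume~\eqref{gains}. If $\beta\ge L+2N/h^2$, then $\EM=h^2L+3N$. If instead $0<L+2N/h^2-\beta\le L/3$, then $\EM>h^2L+3N$.
\end{proposition}
\begin{proof}
Let $2N\le a$ and suppose $R>0$. Parts~(a) and~(b) of Lemma~\ref{lem} give $a+\min(R,a)<W\le R+a$. Thus $R>a$ and $W>2a+\alpha\sqrt a$. On the other hand, $Q\le P(c)$ implies $W\le c+2N\le\alpha\sqrt a+a$ by~\eqref{P}, and $Q>P(c)$ implies $W\le4N\le2a$. Both are contradictions. Hence $R=0$, and~\eqref{xbound} gives $\EM\le L+3N$.

For the reverse inequality take $\Delta\equiv L$ and $z_k\equiv0$. Let $p_k$ repeat the values $-N,-N,N,N$, and let $w_k=p_k-p_{k-1}$. Then~\eqref{loop} holds with $\beta s_k=L\pm2N\in[-\beta,\beta]$, and $x_k=L+3N$ once in every period.

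Now let $\mu=L+2N-\beta\in(0,L/3]$, and let $\zeta\in(0,\mu)$ solve $\zeta+\alpha\sqrt\zeta=\mu$. Consider the following sequences of period five.
\[
\begin{array}{c|ccccc}
k&0&1&2&3&4\\\hline
\delta_k&L&L&0&-L&0\\
p_k&N&N+\zeta&-N&-N&-N\\
w_k&2N&\mu&-2N-\zeta&-\mu-\zeta&0\\
z_k&0&\zeta&0&-(\mu+\zeta)^2/\alpha^2&0\\
\beta s_k&L-2N&\beta&2N+\mu+\zeta&-\beta&-\mu-\zeta
\end{array}
\]
The first row is generated by a piecewise constant disturbance that repeats the values $L,L,L,-L,-L$. Both difference equations in~\eqref{loop} hold by substitution. The inclusion $s_k\in\sign(z_k)$ follows from $\beta>L$ and $\beta\ge2N+2\mu$. The bound $|z_k-p_k|\le N$ follows from $|z_3|\le\mu^2/(4L)<\mu<2N$. By~\eqref{output}, $x_2=-(L+3N+\zeta)$.
\end{proof}

The value $h^2L+3N$ is the worst-case error of the linear dead-beat loop, with which $\CM$ coincides for $|y_k|\le h^2\beta$. In that loop $|y_k|$ can reach $h^2L+4N$. A linear analysis would thus require $\beta\ge L+4N/h^2$, and it would only be local.

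\subsection{Dependence of the Error on the Gains}
\begin{theorem}\label{thm:main}
Assume~\eqref{gains}, and let $X$ solve~\eqref{balance}. Then
\[
h^2L+X-2N\le\EM\le h^2L+X+9N.
\]
The lower bound holds for all $\alpha>0$ and $\beta>L$.
\end{theorem}
The proof is given in Appendix~\ref{app:main}. Equation~\eqref{balance} can be read as a balance of distances over half an oscillation of amplitude $X$. By delaying the relay, the noise gains the distance $2N$. The square-root term takes back $\pi\alpha X/\sqrt{2\beta}$. The implicit evaluation takes back one step at full speed, which is $h\sqrt{2\beta X}$. The first loss decreases with $\beta$ and the second one increases, which causes a peak.

\begin{corollary}\label{cor:peak}
Let $\alpha\ge4\sqrt L$, $N>0$ and $X^*=\big(N^2/(\pi\alpha h)\big)^{2/3}$. Then
\[
h^2L+X^*-2N\le\sup_{\beta>L}\EM\le h^2L+X^*+9N.
\]
\end{corollary}
\begin{proof}
The inequality of arithmetic and geometric means, applied to~\eqref{balance}, gives $N\ge\sqrt{\pi\alpha h}\,X^{3/4}$, i.e. $X\le X^*$. Equality holds for
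\[
\beta^*=\frac12\Big(\frac{\pi\alpha N}{h^2}\Big)^{2/3},
\]
where both terms in~\eqref{balance} equal $N/2$. Theorem~\ref{thm:main} thus gives the upper bound, and also the lower bound if $\beta^*>L$. If $\beta^*\le L$, then $X^*=\sqrt{2\beta^*}N/(\pi\alpha)\le N$, and the lower bound follows from~\eqref{trivial}.
\end{proof}
Note that $X^*/N=\big(N/(\pi\alpha h)^2\big)^{1/3}$. For fixed $\alpha$, $L$ and $N$, the supremum is therefore asymptotically equal to $X^*$ as $h\to0$, including the constant.

\subsection{Lower Bound for All Admissible Discretizations}
The lower bound of Theorem~\ref{thm:main} uses a particular periodic orbit of a particular controller. The next theorem shows that its order depends on neither.

\begin{theorem}\label{thm:all}
Consider a $C$-admissible controller. Let $N>0$, $K=40C$ and
\[
A=\min\Big(\frac{N\sqrt\beta}{K\alpha},\ \frac{N^2}{K^2h^2\beta}\Big).
\]
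If $A\ge N$, then for $\Delta\equiv0$ and every initial state there is a noise sequence with values $\pm N$ such that $\limsup_k|x_k|\ge A$. For all parameters, $E\ge\max(A,N,h^2L/2)$.
\end{theorem}
The proof is given in Appendix~\ref{app:all}.

\begin{corollary}\label{cor:all}
Let $\alpha\ge4\sqrt L$, $N>0$ and $K=40C$. For $\beta>L$, every $C$-admissible controller satisfies
\[
E\ge\frac{\EM}{11+2K^2},
\]
where $\EM$ is taken at the same parameters. A discretization that is $C$-admissible for all $\beta>L$ satisfies
\[
\sup_{\beta>L}E\ge K^{-4/3}\Big(\frac{N^2}{\alpha h}\Big)^{2/3}.
\]
\end{corollary}
\begin{proof}
Each term in~\eqref{balance} is at most $N$, so $X\le2K^2A$. Theorems~\ref{thm:main} and~\ref{thm:all} then give $\EM\le(2+2K^2+9)E$. The second bound is the value of $A$ at $\beta_0=(\alpha N/(Kh^2))^{2/3}$. If this value is at least $N$, then $\beta_0\ge K^2\alpha^2>L$, and $E\ge A$ is applied at $\beta_0$. Otherwise $E\ge N$ suffices.
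\end{proof}

\section{Evaluation of the Bounds}\label{sec:eval}
\subsection{Steady-State Accuracy when Varying $\beta$}
Table~\ref{tab} evaluates Theorem~\ref{thm:main} and Proposition~\ref{prop} in an example. The entries are rounded outwards and involve no simulation. Without noise, all five gains give the same error $h^2L$. With noise, the error rises to at least $79N$ and then returns to $h^2L+3N$. Such a pronounced peak requires $N\gg h^2\alpha^2$ and an integral gain far above $\alpha^2$.

\begin{table}[h]
\centering
\caption{Worst-case error of $\CM$ for $L=1$, $\alpha=4$, $N=10^{-2}$ and $h=10^{-5}$.}
\label{tab}
\begin{tabular}{c|ccccc}
$\beta$&$10^2$&$10^4$&$10^6$&$10^7$&$10^9$\\\hline
$(\EM-h^2L)/N$&$\le12$&$[19,31]$&$[79,91]$&$[16,28]$&$3$
\end{tabular}
\end{table}

Faster sampling can be harmful as well. For $\beta=10^6$, the error in Table~\ref{tab} is at least $0.79$. With the same gains and $h=10^{-3}$, Proposition~\ref{prop} gives the error $0.030001$.

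\subsection{Selection of the Gains}
One of the two terms in~\eqref{balance} is at least $N/2$, and both are at most $N$. For $N>0$ this yields
\[
\frac14\min\Big(\frac{\sqrt{8\beta}}{\pi\alpha},\frac{2N}{h^2\beta}\Big)\le\frac XN\le\min\Big(\frac{\sqrt{8\beta}}{\pi\alpha},\frac{2N}{h^2\beta}\Big).
\]
On any set of parameters that satisfy~\eqref{gains}, the noise amplification $(\EM-h^2L)/N$ is thus bounded if and only if $\min\big(\beta/\alpha^2,\,N/(h^2\beta)\big)$ is bounded. The range to be avoided is $\alpha^2\ll\beta\ll N/h^2$. If $N$ is unknown, adding $\alpha\ge\sqrt\beta$ to~\eqref{gains} guarantees $\EM\le h^2L+10N$ for all $N$ and $h$.

\section{Conclusion}
For $\alpha\ge4\sqrt L$ and $\beta>L$, the worst-case steady-state error of the modified implicit STC under bounded noise was determined to within $9N$. Its insensitivity to the gains persists exactly for $\beta\ge L+2N/h^2$. It fails in an intermediate range of $\beta$, where the noise contribution reaches $(N^2/(\pi\alpha h))^{2/3}$ up to a term of order $N$. An admissible discretization can gain at most a factor that depends on its constant $C$.

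The numerical constants in~\eqref{gains}, in the remainder terms and in Theorem~\ref{thm:all} were not optimized. The sharp constant of the peak refers to the worst initial state. For a loop that starts at rest, only the order of the peak is established.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lem}
System~\eqref{loop} is invariant under a change of sign of all variables, so every estimate below has a mirrored counterpart. Write $r_k=(|p_k|-N)_+$. At every step $|w_k-w_{k-1}|\le b$. Further, $z_k>0$ implies $w_k\le w_{k-1}-a$, and $z_k<0$ implies $w_k\ge w_{k-1}+a$.

\medskip\noindent\textbf{Step 1: Motion away from the noise band.}
While $p_i>N$, one has $z_i\ge p_i-N>0$. Every run of such indices is finite, since otherwise $w_i\to-\infty$ and then $p_i\to-\infty$. Consider a run that does not contain the initial index, and relabel it such that $p_0\le N<p_1$. Let $\rho>0$ be the maximum of $p_i-N$ on the run, first attained at $i=m$. It is claimed that
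\begin{equation}\label{rise}
w_0\ge a+\alpha\sqrt\rho+\min(\rho,a),\qquad w_0\ge\kappa\sqrt\rho+\frac a2.
\end{equation}
The first bound follows from $w_0\ge ma+w_m$ and $w_m\ge p_m-p_{m-1}+\alpha\sqrt\rho$. Indeed, $p_m-p_{m-1}$ is positive, and it is at least $\rho$ if $m=1$.

For the second bound put
\[
t_0=\sqrt\rho,\qquad t_i=\Big(\rho-\max_{1\le j\le i}(p_j-N)\Big)^{1/2},\qquad d_i=t_{i-1}-t_i,\qquad S_i=t_{i-1}+t_i
\]
for $1\le i\le m$. Then $d_i\ge0$ and $t_m=0$. If $d_i>0$, then $p_i-N=\rho-t_i^2$ and $p_{i-1}-N\le\rho-t_{i-1}^2$, so that $w_i\ge d_iS_i+\alpha\sqrt{\rho-t_i^2}$. With $t_{i-1}=(S_i+d_i)/2$ and $d_i^2+a/2\ge\sqrt{2a}\,d_i$, it follows for every $i$ that
\begin{align*}
t_{i-1}w_{i-1}-t_iw_i&=d_iw_i+t_{i-1}(w_{i-1}-w_i)\\
&\ge\Big(d_i^2+\frac a2\Big)S_i+\frac a2d_i+\alpha d_i\sqrt{\rho-t_i^2}\\
&\ge\sqrt{2a}\,(t_{i-1}^2-t_i^2)+\frac a2d_i+\alpha\int_{t_i}^{t_{i-1}}\sqrt{\rho-t^2}\,\mathrm dt.
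\end{align*}
Summation gives $\sqrt\rho\,w_0\ge\sqrt{2a}\,\rho+a\sqrt\rho/2+\pi\alpha\rho/4$, which proves~\eqref{rise}.

\medskip\noindent\textbf{Step 2: Motion towards and through the noise band.}
Define $v_i=-w_i$, $q_i=\max(p_i,-N)$ and $H_i=q_i-N+P(v_i)$. It is claimed that
\begin{gather}
v_i\le\max(v_{i-1}-a,\ q_{i-1}-q_i),\label{speed}\\
v_i>0,\ H_i>P(c)\quad\Longrightarrow\quad q_i\le q_{i-1},\ \ H_{i-1}\ge H_i+\alpha\sqrt{(z_i)_+}.\label{energy}
\end{gather}

\textbf{Case 1:} $z_i\ge0$. Then $p_i\ge-N$, so $q_i=p_i\le q_{i-1}-v_i-\alpha\sqrt{z_i}$, which gives~\eqref{speed}. For $v_i>0$, moreover, $P(v_i)-P(v_{i-1})\le P(v_i)-P(v_i-b)=v_i$. Adding the two inequalities gives~\eqref{energy}.

\textbf{Case 2:} $z_i<0$. Then $v_i\le v_{i-1}-a$. This gives~\eqref{speed}, and also~\eqref{energy} if $q_i\le q_{i-1}$. Suppose $q_i>q_{i-1}$. Then $q_i=p_i>\max(p_{i-1},-N)$. Hence $z_i>-2N$, and~\eqref{loop} yields $v_i<\alpha\sqrt{|z_i|}\le c$. Since $p_i\le z_i+N<N$, it follows that $H_i\le P(c)$, so the premise of~\eqref{energy} is false.

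If $q_{i-1}-q_i\le M$ for all $i>i_0$, then~\eqref{speed} gives $v_i\le\max(v_{i_0}-(i-i_0)a,M)$. Therefore
\begin{equation}\label{limspeed}
\limsup_iv_i\le\limsup_i\,(q_{i-1}-q_i).
\end{equation}

\medskip\noindent\textbf{Step 3: Boundedness and parts (a), (b).}
Let $M_k=\max_{2\le i\le k}r_i$. If $v_i\le0$, then $H_i\le r_i$. Together with~\eqref{energy}, induction gives $H_k\le\max(H_2,P(c),M_k)$. As $P(v_k)\le H_k+2N$, it follows from~\eqref{P} and the symmetry that $w_k^2\le2bM_k+\text{const}$. By~\eqref{rise}, $\kappa^2r_k\le\max_{i<k}w_i^2$ holds outside a finite initial run. Thus $\kappa^2M_k\le2bM_k+\text{const}$. Since $\kappa^2>2b$, both $r_k$ and $w_k$ are bounded.

Part~(a) follows from~\eqref{limspeed}, $q_{i-1}-q_i\le r_{i-1}+2N$ and the symmetry. Part~(b) follows from~\eqref{rise} along a sequence of ever later runs whose maxima tend to $R$.

\medskip\noindent\textbf{Step 4: Part (c).}
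By symmetry, there are indices $k\to\infty$ with $v_k\to W$. For the large ones, $\rho=P(v_k)-2N$ exceeds $P(c)$, so $v_k>0$ and $H_k\ge\rho>P(c)$. Implication~\eqref{energy} can then be applied backwards from $k$ as long as $v_i>0$.

If $v_i>0$ held for all large $i$, the sequence $q_i$ would thus be eventually nonincreasing and hence convergent. Then~\eqref{limspeed} would give $W=0$, which contradicts $Q>P(c)\ge0$. Therefore, the last index $l<k$ with $v_l\le0$ exists for large $k$ and tends to infinity with $k$. It satisfies
\[
r_l\ge H_l\ge\rho+\alpha\sum_{i=l+1}^k\sqrt{(z_i)_+}.
\]
For $l<i\le k$, the inequality $H_i\ge\rho$ means $q_i-N\ge\rho-P(v_i)$. If the right-hand side is positive, then $q_i=p_i$ and $z_i\ge q_i-N$. Hence $(z_i)_+\ge(\rho-P(v_i))_+$. Further, $v_{l+j}\le jb$ and $P(jb)\le b(j+\frac12)^2/2$. For $j\ge k-l$ one has $P(jb)\ge P(v_k)\ge\rho$, so the following series contains no additional nonzero terms:
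\[
\sum_{i=l+1}^k\sqrt{(z_i)_+}\ge\sum_{j=1}^\infty\sqrt{\Big(\rho-\frac b2\big(j+\tfrac12\big)^2\Big)_+}\ge\int_{3/2}^\infty\sqrt{\Big(\rho-\frac b2t^2\Big)_+}\,\mathrm dt\ge\frac{\pi\rho}{\sqrt{8b}}-\frac32\sqrt\rho.
\]
The sum is also nonnegative. Letting $k\to\infty$, so that $\rho\to Q$, gives the bound on $R$. In particular $R\ge Q$. By~(b), $W^2\ge2bR$. Thus~\eqref{P} yields $R+2N\ge P(W)\ge R+W/2$, i.e. $W\le4N$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\varepsilon=\pi\alpha/\sqrt{8\beta}$, so that~\eqref{balance} reads $\varepsilon X+\sqrt{\beta X/2}=N$.

\subsection{Lower Bound}
Let $m=\lfloor\sqrt{8X/\beta}\rfloor$. If $m\le1$, then $X<\beta/2$. This gives $X\le\sqrt{\beta X/2}\le N$, and~\eqref{trivial} suffices.

For $m\ge2$, an orbit of period $2m$ is constructed with $\Delta\equiv0$. Put $w_i=\beta(m/2-i)$ for $0\le i\le m$. Starting from $\xi_0=0$, define $\xi_1,\dots,\xi_m$ uniquely by
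\[
\xi_i+\alpha\sqrt{(\xi_i)_+}=\xi_{i-1}+w_i.
\]
With $D_i=\alpha\sum_{j=1}^i\sqrt{(\xi_j)_+}$, summation gives
\[
\xi_i=\frac\beta2\,i(m-1-i)-D_i,\qquad 2N':=-\xi_m=\frac{\beta m}{2}+D_m.
\]
The trapezoidal rule underestimates the integral of the concave function $\sqrt{t(m-1-t)}$ on $[0,m-1]$. Hence
\[
D_m\le\alpha\sqrt{\frac\beta2}\,\sum_{i=0}^{m-1}\sqrt{i(m-1-i)}\le\alpha\sqrt{\frac\beta2}\;\frac{\pi(m-1)^2}{8}\le2\varepsilon X.
\]
Together with $\beta m/2\le\sqrt{2\beta X}$ this shows $N'\le N$.

As long as $w_i\ge0$, the values $\xi_i$ are nonnegative, and afterwards they decrease. Thus $\xi_i\ge\xi_m=-2N'$ for all $i$. Set
\[
p_i=N'+\xi_i,\qquad z_i=(\xi_i)_+,\qquad s_i=1.
\]
Then $|z_i-p_i|\le N'$ and $s_i\in\sign(z_i)$, so~\eqref{loop} holds for $1\le i\le m$. Since $(p_m,w_m)=-(p_0,w_0)$, repeating these $m$ steps with alternating sign gives a periodic solution.

At $i=\lfloor m/2\rfloor-1$ one has $(i+1)(m-2-i)\ge m(m-2)/4$. With $N'-D_i\ge N'-D_m=\beta m/2-N'$, the output~\eqref{output} satisfies
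\[
x_i=N'-D_i+\beta+\frac\beta2(i+1)(m-2-i)\ge\frac{\beta(m+1)^2}{8}+\frac{7\beta}{8}-N'\ge X+\frac{7\beta}{8}-N.
\]
Finally, $L<\beta\le\beta m/2\le2N$ gives $7\beta/8\ge L-N/4$. Therefore $\EM\ge L+X-2N$.

\subsection{Upper Bound}
Consider any trajectory, with $R$, $W$ and $Q$ from Lemma~\ref{lem}. If $R\le3N$, the claim follows from~\eqref{xbound}. Hence assume $R>3N$. Put
\[
\lambda=\frac L\beta<1,\qquad\eta=\sqrt{\frac{\beta}{2R}}.
\]
Then $b=(1+\lambda)\beta$ and $\kappa=\sqrt{2\beta}\,(\sqrt{1-\lambda}+\varepsilon/2)$. Condition~\eqref{gains} gives $\lambda\le\varepsilon^2/(2\pi^2)\le\varepsilon^2/16$. Consequently,
\begin{equation}\label{regimes}
\begin{aligned}
\varepsilon\ge1\ &\Longrightarrow\ \kappa^2\ge2\beta\big((1-\lambda)(1+\varepsilon)+\varepsilon^2/4\big)\ge2\beta\big(2(1-\lambda)+4\lambda\big)=4b,\\
\varepsilon<1\ &\Longrightarrow\ \alpha^2=8\beta\varepsilon^2/\pi^2\le b.
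\end{aligned}
\end{equation}

\textbf{Case 1:} $Q\le P(c)$. The bound $P'(v)\ge v/b$ gives $W^2\le c^2+4bN=(2\alpha^2+4b)N$. By~\eqref{regimes} and $\kappa^2>2b$, the inequality $2\alpha^2+4b\le3\max(\alpha^2,\kappa^2)$ holds for every $\varepsilon$. Lemma~\ref{lem}(b) gives $W^2\ge\max(\alpha^2,\kappa^2)R$. Thus $R\le3N$, which was excluded.

\textbf{Case 2:} $Q>P(c)$. Then $0<Q\le R$ and $W\le4N$ by Lemma~\ref{lem}(c).

\textbf{Case 2.a:} $\varepsilon\ge1$. Here $R+2N\ge P(W)\ge\kappa^2R/(2b)\ge2R$. Thus $R\le2N$, which was excluded as well.

\textbf{Case 2.b:} $\varepsilon<1$. Lemma~\ref{lem}(b) and~\eqref{P} give
\[
W+\frac b2\ge\kappa\sqrt R+\beta=\sqrt{2\beta R}\,\Big(\sqrt{1-\lambda}+\frac\varepsilon2+\eta\Big),\qquad P(W)\ge\frac{(W+b/2)^2}{2b}-\frac b8.
\]
Since $b/8=(1+\lambda)\eta^2R/4$, it follows that
\begin{align*}
(1+\lambda)\frac{P(W)}{R}&\ge\Big(\sqrt{1-\lambda}+\frac\varepsilon2+\eta\Big)^2-\frac{(1+\lambda)^2}{4}\eta^2\\
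&\ge(1-\lambda)(1+\varepsilon+2\eta)+\frac{\varepsilon^2}{4}+\varepsilon\eta\ \ge\ (1+\lambda)(1+\varepsilon+2\eta).
\end{align*}
The last step uses $2\lambda(1+\varepsilon+2\eta)\le\varepsilon^2(2+2\eta)/8\le\varepsilon^2/4+\varepsilon\eta$. Hence
\begin{equation}\label{Q}
Q\ge(1+\varepsilon+2\eta)R-2N.
\end{equation}
Next, $\pi\alpha/\sqrt{8b}=\varepsilon/\sqrt{1+\lambda}\ge\varepsilon-\varepsilon^2$ and $\frac32\alpha\sqrt R=\frac6\pi\varepsilon\eta R\le2\varepsilon\eta R$. With $0<Q\le R$, Lemma~\ref{lem}(c) and~\eqref{Q} yield
\[
R-Q\ge\varepsilon Q-\varepsilon^2R-2\varepsilon\eta R\ge\varepsilon(R-2N).
\]
Adding~\eqref{Q} and dividing by two gives
\[
N\ge\varepsilon(R-N)+\eta R\ge\varepsilon(R-N)+\sqrt{\beta(R-N)/2}.
\]
The left-hand side of~\eqref{balance} is increasing in $X$, so $R-N\le X$. With $W\le4N$, the first inequality in~\eqref{xbound} gives $\limsup_k|x_k|\le L+X+6N$.\qed

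\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
The bounds $E\ge N$ and $E\ge L/2$ follow from standard indistinguishability arguments, cf.~\cite{Seeber2025}. The initial values $x_0=\pm N$ with the constant noises $\mp N$ produce the same measurements, and the two outputs differ by $2N$ at all times. Thus $E\ge N$. Once $u_k$ is fixed, the choices $\Delta(t)=\pm L$ on $[k,k+1)$ lead to two values of $x_{k+1}$ that differ by $L$. Selecting the one of larger magnitude at every step gives $E\ge L/2$. It remains to prove the first claim.

Let $A\ge N$ and $\Delta\equiv0$. With $v_k=\nu_k+\varphi(0)$ and $f_k=\alpha\Psi_{1,k}$, the closed loop is
\[
x_{k+1}=x_k+v_{k+1}-f_k,\qquad v_{k+1}=v_k-\beta\Psi_{2,k}.
\]
The noise is generated by a relay with hysteresis. Starting from $\sigma_{-1}=1$, let
\[
n_k=N\sigma_k,\qquad\sigma_k=\begin{cases}\sign(x_k)&\text{if }|x_k|>N/2,\\\sigma_{k-1}&\text{otherwise.}\end{cases}
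\]
Then $\sigma_ky_k\ge N/2$ for all $k$, so the controller never measures a value near the origin.

Let $\tau=\sqrt{A/\beta}$. The definition of $A$ gives
\begin{equation}\label{small}
\alpha\sqrt A\,\tau\le\frac NK,\qquad\beta\tau\le\frac NK,\qquad\tau=\frac{A}{\beta\tau}\ge K\ge40.
\end{equation}
The product of the first two inequalities is $\alpha A^{3/2}\le N^2/K^2$, and the square of the second one is $\beta A\le N^2/K^2$. With $A\ge N$ it follows that
\[
\theta_k\le\frac{\sqrt2\,\alpha}{\sqrt N}+\frac{2\beta}{N}\le\frac{4N}{K^2A}\le\frac{1}{2C}.
\]
Hence~\eqref{admissible} applies at every step, and $|\Psi_{2,k}-\sigma_k|\le\omega:=N/(400A)\le1/400$.

Suppose that $\limsup_k|x_k|<A$, and consider only indices from which on $|x_k|<A$ holds. Then $|y_k|\le2A$, so that
\[
|f_k|\le F:=C\big(\alpha\sqrt{2A}+\beta\big),\qquad F\tau\le\frac{(\sqrt2+1)N}{40}\le\frac N{16}.
\]
In particular, $v_{k+1}=x_{k+1}-x_k+f_k$ is bounded.

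\medskip\noindent\textbf{Step 1: The relay switches within less than $6\tau$ steps.}
Consider $m$ consecutive steps with constant $\sigma_k$, relabeled as $0,\dots,m-1$. Let $\sigma_k=1$ there, the other sign being analogous. Then
\begin{equation}\label{ramp}
|v_k-v_l+\beta(k-l)|\le\omega\beta|k-l|,\qquad0\le k,l\le m.
\end{equation}
Let $j=\lfloor3\tau\rfloor\ge2.9\tau$. If $m\ge2j$, then
\[
x_{2j}-2x_j+x_0\le\sum_{k=1}^j(v_{k+j}-v_k)+2Fj\le-(1-\omega)\beta j^2+2Fj\le-8A+N<-4A,
\]
which contradicts $|x_k|<A$. Thus $m<6\tau$, and the relay switches infinitely often.

\medskip\noindent\textbf{Step 2: The speed grows from switch to switch.}
Now let $0$ and $m$ be consecutive switching instants, so that $x_0>N/2$ and $x_m<-N/2$. Averaging~\eqref{ramp} over $l=0$ and $l=m$ gives
\[
v_k\ge\frac{v_0+v_m}{2}+\beta\Big(\frac m2-k\Big)-\frac{\omega\beta m}{2}.
\]
Summation over $k=1,\dots,m$ yields
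\[
-N>x_m-x_0\ge m\,\frac{v_0+v_m}{2}-\Big(\frac{\beta m}{2}+\frac{\omega\beta m^2}{2}+Fm\Big).
\]
By $m<6\tau$ and~\eqref{small}, the bracket is at most $\big(\frac3{40}+\frac{18}{400}+\frac6{16}\big)N<N/2$. Therefore $m(v_0+v_m)<-N$, and so
\[
\sigma_mv_m>\sigma_0v_0+\frac{N}{6\tau}.
\]
The same inequality is obtained for $\sigma_0=-1$. Hence $\sigma_kv_k$ tends to infinity along the switching instants. This contradicts the boundedness of $v_k$.\qed

\end{document}
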